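# A Resampling Proof of the Communication Lower Bound for Learning Discrete Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Diakonikolas, Grigorescu, Li, Natarajan, Onak, and Schmidt showed that, with one sample per player, learning a distribution on $n$ elements to $\ell_1$-error $\varepsilon$ takes $\Omega((n/\varepsilon^2)\log n)$ bits of blackboard communication. We give a short elementary proof, which covers expected communication, public randomness, and any number of players. It has two steps:

1. By sampling with replacement, a learning protocol lets $\Theta(n/\varepsilon^2)$ agents with *uniformly random* inputs estimate how many of them hold each element.
2. Inputs that the transcript leaves undetermined add binomial noise to these counts. The transcript must therefore determine a constant fraction of the inputs *exactly*, at a price of $\log n$ bits each.

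The proof uses no family of perturbed distributions, no likelihood ratios, and no mutual or Fisher information.

## 1 Introduction

### 1.1 Background and Motivation

**Distributed Density Estimation.** Each of several players holds one independent sample from an unknown distribution $P$ on $[n]=\{1,\dots,n\}$. They write messages on a shared blackboard, after which a referee must output a distribution $\widehat P$ with $\|\widehat P-P\|_1\le\varepsilon$. It is enough for $O(n/\varepsilon^2)$ players to write down their samples. The main theorem of Diakonikolas et al. [6, Theorem 1] says that no amount of interaction improves on this by more than a constant factor.

**This Work: Resampling.** The usual approach to such a bound hides a parameter in $P$ and measures how the law of the transcript responds when the parameter changes. Controlling that response under interaction is the technical part. We avoid it by analyzing the transcript under a single input distribution, the uniform one. The distribution to be learned is the empirical distribution of the inputs themselves.

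### 1.2 Our Contributions

We reprove the theorem of [6] in the strong form recorded in their Table 1. The cost is the expected total number of bits, the success probability is $9/10$, and the number of players is unrestricted.

**Theorem 1.** *Let $n\ge2$ and $0<\varepsilon\le1/100$. Suppose a blackboard protocol with one sample per player learns every distribution on $[n]$ to $\ell_1$-error $\varepsilon$ with probability at least $9/10$. Then its expected communication cost is at least $10^{-7}(n/\varepsilon^2)\log n$.*

The range $\varepsilon\le1/100$ is the one in which the hard instances of [6], with probabilities $(1\pm100\varepsilon)/n$, are defined. A few more lines extend the bound to every nontrivial error.

**Theorem 2.** *Let $0<\varepsilon<2$, put $\gamma=\big(\frac9{10}(1-\frac\varepsilon2)\big)^2$, and let $n\ge4/\gamma$. Then every such protocol has expected communication cost at least $\frac{\gamma^2}{8}\,n\log n$.*

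Since $\gamma\ge1/5$ when $\varepsilon\le1$, the two theorems together give the bound of Theorem 1 for all $n\ge20$ and $0<\varepsilon\le1$.

### 1.3 Comparison to Related Work

**Earlier Proofs.** The argument outlined in [6] plants $n/2$ slightly biased coins in $P$. It shows that a learner recovers most of the biases, and then bounds the mutual information between the biases and the transcript.

Later work developed general methods for a fixed bit budget per player. Han, Özgür, and Weissman [7] combine a testing reduction with geometric inequalities for the score function. Barnes, Han, and Özgür [2] bound the Fisher information of the transcript and apply the van Trees inequality. Acharya, Canonne, Sun, and Tyagi [1] use Assouad's method with a cut-and-paste inequality for Hellinger distance.

For a budget on *total* communication, the shortest earlier route we know goes through Barnes and Özgür [3]. They split the Fisher information of the transcript among the players, bound each term by a mutual information when the score is sub-Gaussian, and apply van Trees. To reach Theorem 1, one must also choose a perturbed family, estimate the sub-Gaussian constant of its score, and pass from squared $\ell_2$ risk to a constant-probability $\ell_1$ guarantee.

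These methods apply to many more models than ours does. For Theorem 1, however, the only ingredient we need from them is the product structure of protocols. The rest is Kraft's inequality, the inequalities of Markov, Chebyshev, and Jensen, and a bound on the middle binomial coefficient.

**Borrowed Ideas.** Running a learner on a resample of a fixed data set is a known device in differential privacy, where it transfers lower bounds from empirical to statistical problems [4, 5]. Woodruff and Zhang [10] used independence given the transcript, together with anti-concentration, to bound the communication needed to approximate a sum of bits. Our Lemma 3 follows that idea.

For the aggregation of sparse vectors, Huang, Huang, Wang, and Yi [8] add up posterior variances. Ye and Fan [11] count the coordinates identified by simultaneous messages when the domain is much larger than the number of users. The proof of Theorem 2 is close in spirit to these two works. To our knowledge, resampling and anti-concentration have not previously been combined to prove Theorem 1.

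## 2 Preliminaries

**Notation.** Logarithms are base 2, and $|t|$ is the length of a bit string $t$.

**Blackboard Communication.** We use the model of [6]. The public randomness and the messages so far determine whether the protocol stops and, if not, who speaks next. The speaker's message depends on these and on her sample, and her possible messages form a prefix-free set. Hence, for fixed randomness, the complete transcripts form a prefix-free set, and each parses uniquely into messages. Private coins, if any, may be made public.

The protocol halts with probability 1. The referee's output is a function of the randomness and the transcript. The *expected communication cost* is the supremum over $P$ of the expected length of the transcript.

**Two Standard Facts.**

**Claim 1.** *If a random string $T$ has law $q$ on a finite prefix-free set, then $\mathbb E\log(1/q(T))\le\mathbb E|T|$.*

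*Proof.* By the inequalities of Jensen and Kraft, $\mathbb E\log\big(2^{-|T|}/q(T)\big)\le\log\sum_t2^{-|t|}\le0$. ∎

**Claim 2.** *For $N\ge1$, a $\mathrm{Bin}(N,1/2)$ variable takes each value with probability at most $1/\sqrt N$.*

*Proof.* For $N\in\{2a-1,2a\}$, the largest probability is $\prod_{l=1}^a\frac{2l-1}{2l}$. Its square is at most $\prod_{l=1}^a\frac{2l-1}{2l+1}=\frac1{2a+1}$. ∎

## 3 Our Techniques

Fix a protocol $\Pi$ that learns every distribution on $[n]$ to $\ell_1$-error $\varepsilon$ with probability at least $9/10$. Let $C$ be its expected communication cost.

### 3.1 The Resampling Experiment

Let $m$ be a positive integer, unrelated to the number of players in $\Pi$. Give $m$ *agents* independent uniform inputs $X_1,\dots,X_m\in[n]$, and define the counts
$$H_i=|\{j:X_j=i\}|.$$
Assign each player of $\Pi$ independently to a uniformly random agent. Then run $\Pi$, with each player using her agent's input as her sample.

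Let $R$ consist of the assignment and the randomness of $\Pi$, so that $R$ is independent of $X=(X_1,\dots,X_m)$. Let $T$ be the transcript, and call $V=(R,T)$ the *view*. The rescaled output $G=m\widehat P$ is a function of $V$.

**Lemma 1.** *We have $\mathbb E|T|\le C$, and $\|H-G\|_1\le\varepsilon m$ with probability at least $9/10$.*

*Proof.* Given $X$, the players' samples are independent draws from the distribution $H/m$, and they are independent of the randomness of $\Pi$. Apply the guarantees of $\Pi$ to this distribution and average over $X$. ∎

The next lemma is the usual rectangle property of protocols [9].

**Lemma 2.** *Given $V$, the vector $X$ is uniform on a product set $A_1\times\dots\times A_m$ determined by $V$. Moreover,*
$$\mathbb E\sum_{j=1}^m\log\frac n{|A_j|}\le C.\tag{1}$$

*Proof.* Fix $R$. The input $X$ produces the transcript $t$ exactly when each message of $t$ is what its speaker would send after the preceding messages. Each of these conditions involves one coordinate of $X$, that of the speaker's agent. So the inputs producing $t$ form a product set, and $t$ has probability $\prod_j(|A_j|/n)$. Now apply Claim 1, average over $R$, and use Lemma 1. ∎

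### 3.2 Proof of the Lower Bound

Assume $\varepsilon\le1/100$, and set
$$r=\Big\lfloor\frac1{100\varepsilon}\Big\rfloor\ge1,\qquad m=25r^2n.$$
Let $S_i=|\{j:A_j=\{i\}\}|$ be the number of agents whose input the view reveals to be $i$. We show that a count can be estimated reliably only if many such agents exist.

**Lemma 3.** *For every $i\in[n]$,*
$$\mathbb P\big[\,|H_i-G_i|<r/2\,\big]\le\frac49+\frac{\mathbb E S_i}{r^2}.$$

*Proof.* For each $j$ with $i\in A_j$ and $|A_j|\ge2$, let $b_j$ be the least element of $A_j\setminus\{i\}$. Let $U$ be the set of those $j$ for which also $X_j\in\{i,b_j\}$. An agent holding $i$ either has $A_j=\{i\}$ or belongs to $U$, so
$$H_i=S_i+|\{j\in U:X_j=i\}|.\tag{2}$$

Given $V$, the inputs are independent, and fixing $U$ imposes a separate condition on each of them. So given $V$ and $U$, the inputs $X_j$ with $j\in U$ are independent fair choices between $i$ and $b_j$. Under this conditioning, $S_i$ and $G_i$ are constants and $H_i-S_i\sim\mathrm{Bin}(|U|,1/2)$.

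An open interval of length $r$ contains at most $r$ integers. Hence, if $|U|\ge9r^2$, Claim 2 bounds the conditional probability of $|H_i-G_i|<r/2$ by $r/(3r)=1/3$.

If instead $|U|<9r^2$, then (2) forces $S_i\ge r^2$ or $H_i<10r^2$. By Markov's inequality, the first event has probability at most $\mathbb ES_i/r^2$. Unconditionally, $H_i\sim\mathrm{Bin}(m,1/n)$ has mean $25r^2$ and variance at most $25r^2$. By Chebyshev's inequality, the second event has probability at most $25r^2/(15r^2)^2\le1/9$. Adding the three bounds proves the lemma. ∎

*Proof of Theorem 1.* By Lemma 1, with probability at least $9/10$ we have $\|H-G\|_1\le\varepsilon m\le rn/4$. In that case at least $n/2$ indices $i$ satisfy $|H_i-G_i|<r/2$. Summing Lemma 3 over $i$ therefore gives
$$\frac9{10}\cdot\frac n2\le\frac{4n}9+\frac1{r^2}\,\mathbb E\sum_iS_i,\qquad\text{that is,}\qquad\mathbb E\sum_iS_i\ge\frac{r^2n}{180}.$$
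Every term of the sum in (1) is nonnegative, and $\sum_iS_i$ of the terms equal $\log n$. Since $r\ge1/(200\varepsilon)$,
$$C\ge\frac{r^2n}{180}\log n\ge10^{-7}\,\frac n{\varepsilon^2}\log n.\qquad∎$$

**Other Success Probabilities.** The value $9/10$ affects only the constants. For success probability $p>0$, put $a=\lceil8/p\rceil$ and assume $\varepsilon\le1/(16a^2)$. Take $r=\lfloor1/(16a^2\varepsilon)\rfloor$ and $m=4a^2r^2n$, so that again $\varepsilon m\le rn/4$. With the threshold $a^2r^2$ for both $|U|$ and $S_i$, the bound in Lemma 3 becomes $2/a+\mathbb ES_i/(a^2r^2)$. Summing over $i$ gives $C\ge(pm/16)\log n$.

### 3.3 Extension to Large Errors

This subsection is not needed for Theorem 1. It uses the same experiment with fewer than $n$ agents.

*Proof of Theorem 2.* Take $m=\lceil\gamma n/2\rceil$. Since $\gamma n\ge4$, we have $m\le3\gamma n/4$. The counts are nonnegative integers, so $H_i\ge\sqrt{H_i}$. Whenever $\|H/m-\widehat P\|_1\le\varepsilon$, it follows that
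$$\sum_iH_i\sqrt{\widehat P(i)/m}\ \ge\ \sum_i\min\{H_i/m,\widehat P(i)\}\ =\ 1-\tfrac12\|H/m-\widehat P\|_1\ \ge\ 1-\frac\varepsilon2.$$
Put $\lambda_i=\mathbb E[H_i\mid V]$. The left side above is always nonnegative, and $\widehat P$ is a function of $V$. So Lemma 1 and Cauchy–Schwarz give
$$\sqrt\gamma\le\mathbb E\sum_i\lambda_i\sqrt{\widehat P(i)/m}\le\Big(\frac1m\,\mathbb E\sum_i\lambda_i^2\Big)^{1/2}.\tag{3}$$
Expanding $\lambda_i=\sum_j\mathbb P[X_j=i\mid V]$ and using Lemma 2, we get
$$\sum_i\lambda_i^2=\sum_{j\ne l}\mathbb P[X_j=X_l\mid V]+\sum_j\frac1{|A_j|}.$$
The first sum has expectation $m(m-1)/n$. For the second, note that
$$\frac1x\le\frac1n+\frac{\log(n/x)}{\log n}\qquad(1\le x\le n).$$
Indeed, this holds at both endpoints, and as functions of $\log x$ the left side is convex and the right side is affine. By (1), the second sum has expectation at most $m/n+C/\log n$. Now (3) gives $\gamma m\le m^2/n+C/\log n$, and hence
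$$C\ge m\Big(\gamma-\frac mn\Big)\log n\ge\frac{\gamma^2}8\,n\log n.\qquad∎$$

## 4 Conclusion and Open Problems

The proof gives a literal reading of the theorem of [6]. When a learner with small error $\varepsilon$ is run on resampled data, its transcript and the public randomness identify $\Omega(n/\varepsilon^2)$ of the underlying inputs exactly, in expectation. Two questions remain.

1. The methods of [1, 2, 7] also give the tradeoff between the number of players and a fixed bit budget per player. Can resampling recover it?
2. With several samples per player, a message in our experiment depends on several agents, and Lemma 2 fails. Is there an equally elementary argument in that regime?
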